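# ResAct: Resonant Activation and the Idle-Time Cost of Staleness Control in Asynchronous Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous decentralized federated learning (ADFL) lets heterogeneous workers train at their own pace. Mechanisms such as DySTop limit staleness, counted in rounds, by activating several workers in one round, which makes some of them wait. We ask how much waiting a staleness bound forces. When training times lie in $[1,\kappa]$, a common clock keeps every idle fraction below $\epsilon$ at staleness about $\kappa/\epsilon$. We show that this trade-off is not optimal. When each worker follows its own periodic timer, the least staleness that can be guaranteed is

$$\frac{\kappa}{\epsilon}\cdot\frac{\exp\big(2\sqrt{\log\log(1/\epsilon)}\big)}{\log(1/\epsilon)},$$

up to a factor $(\log\log(1/\epsilon))^{O(1)}$. It is attained by ResAct, a table of timers that serves any number of workers with any training times. Both bounds come from determining the least density of a union of arithmetic progressions with distinct, comparable differences. For arbitrary schedules we prove a weaker polynomial lower bound, and show that improving on ResAct by a fixed power of $\epsilon$ would refute the arithmetic Kakeya conjecture.

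## I. Introduction

In synchronous federated learning (FL), every worker waits for the slowest one. Asynchronous FL removes the waiting, but the model of a slow worker then becomes many rounds old. DySTop, the ADFL mechanism of Shi et al. [1], interpolates between the two. Its coordinator activates a *set* of workers in each round, and the round lasts until they are all ready. The staleness of every other worker grows by one, however large the set is.

Shi et al. observe experimentally that a very small staleness bound leaves computing resources idle, but they do not quantify this loss. We therefore ask: **how large must the staleness bound be if no worker may be idle for more than a fraction $\epsilon$ of the time?**

There is an obvious candidate answer. Suppose that training times lie in $[1,\kappa]$, and hold a round every $\epsilon$ time units. Each worker waits less than $\epsilon$ per update, and the slowest one sees about $\kappa/\epsilon$ rounds between its updates. Grouping workers into tiers of nearly equal speed gives the same order. Deciding whether this is optimal raises three difficulties.

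- **Arbitrary Speeds:** The coordinator does not choose the training times, and it may lengthen each of them by only a fraction $\epsilon$.
- **Arithmetic Coincidences:** Different periods can share rounds. Periods 4, 5 and 6 with a common phase produce 37 activations, but only 28 rounds, in 60 time units. A lower bound must control every such pattern.
- **Hard Staleness Bound:** Saving rounds on average is not enough, because one crowded time window violates the bound.

Write
$$\ell(x)=\log\log x,\qquad g(x)=\frac{e^{2\sqrt{\ell(x)}}}{\log x}=(\log x)^{-1+o(1)}.$$
We show that coincidences between periodic timers reduce the staleness by the factor $g(1/\epsilon)$ and essentially no more. Table I summarizes the results.

**Table I.** Staleness at idle fraction $\epsilon$, with $\ell=\ell(1/\epsilon)$ and $g=g(1/\epsilon)$.

| Activation scheme | Maximum staleness |
|---|---|
| No waiting | Grows with the number of workers |
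| Common clock, or speed tiers | $O(\kappa/\epsilon)$ |
| **ResAct** (Theorem 4) | $O(\ell^{4}g\,\kappa/\epsilon)$ |
| Any periodic schedule (Theorem 2) | $\Omega(\ell^{-4}g\,\kappa/\epsilon)$ |
| Any schedule (Corollary 2) | $\Omega(\kappa\,\epsilon^{-0.596})$ |
| Any schedule, assuming arithmetic Kakeya | At least $\kappa\,\epsilon^{-1+o(1)}$ |

Our contributions are the following.

- We determine, up to a power of $\log\log M$, how much $M$ arithmetic progressions with distinct differences within a factor two can overlap. The least ratio of the density of their union to the sum of their densities is $g(M)$ (Theorem 1 and Lemma 3).
- We deduce a staleness lower bound for all periodic schedules. It also holds for the time-averaged staleness that DySTop's Lyapunov queues control.
- We construct ResAct, which matches this bound and respects it in every round. Hence the common clock is suboptimal by an unbounded factor.
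- We relate arbitrary schedules to the arithmetic Kakeya problem. We do not determine the optimum over this larger class.

Section II discusses related work and Section III states the problem. Section IV proves the lower bounds, Section V constructs ResAct, and Section VI concludes.

## II. Related Works

### A. Activation Schemes of Asynchronous FL

SA-ADFL [2] activates one worker per round, and DySTop [1] chooses a set of workers by a drift-plus-penalty rule. With a central server, FedSA [3] and FedBuff [4] aggregate after a prescribed number of arrivals. Periodic aggregation [5] and time-triggered FL [6] use a common clock, while FedAT [7] uses speed tiers. FedCompass [8] aligns arrivals by changing the amount of local work, which we keep fixed, as in [1]. Trade-offs between staleness and throughput are analyzed in [9], [10] for given protocols with random service times.

However, to our knowledge, none of these works asks for the best trade-off over activation schedules. The entry $O(\kappa/\epsilon)$ in Table I is what clocks and tiers give in our model, and we know of no better published guarantee.

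### B. Unions of Arithmetic Progressions

Erdős [11] proved that the density of the integers with a divisor in $(M,2M]$ tends to zero. Ford [12] showed that it has order $(\log M)^{-0.086\ldots}(\log\log M)^{-3/2}$. In our language, a common clock whose workers all start together leaves most ticks unused on average. In the other direction, the gcd estimate of Gilboa and Pinchasi [13, Theorem 5.1] limits the saving from any $M$ distinct comparable differences to a factor $M^{o(1)}$. Chen and Korsky [14] study unions of progressions inside a short interval.

We close the gap between the savings $(\log M)^{0.086\ldots}$ and $M^{o(1)}$ for infinite progressions, including the second-order factor $e^{2\sqrt{\log\log M}}$.

Several ingredients are borrowed. Making sets of multiples disjoint by restricting the cofactor is Erdős's argument for primitive sets [11]. Integers with prescribed numbers of prime factors in prescribed ranges are standard extremal examples for gcd and lcm problems [15], [16]. Covering by random translates is also standard, and is used for progressions in [20].

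## III. System Overview and Problem Formulation

### A. Preliminary for ADFL

Worker $v_i$, $1\le i\le N$, needs time $h_i\in[1,\kappa]$ for one local training, where $\kappa\ge2$. It starts training at time 0. When activated, it aggregates its neighbors' models and starts training again. We neglect transmission time until Corollary 4. Only timing matters below, so we assume nothing about losses or data.

A *schedule* consists of nonempty active sets $\mathcal A_t$ and round end times $s_1\le s_2\le\cdots$. A worker may be activated only after finishing its training, and every worker is activated infinitely often. Let $a_t^i=1$ if $v_i\in\mathcal A_t$, and $a_t^i=0$ otherwise. As in [1], staleness evolves by
$$\tau_1^i=0,\qquad \tau_{t+1}^i=(\tau_t^i+1)(1-a_t^i).$$
The *idle fraction* of $v_i$ is
$$\iota_i=\limsup_{T\to\infty}\Big(1-\frac{h_i}{s_T}\sum_{t\le T}a_t^i\Big).$$

DySTop ends each round as early as possible. Running given active sets in this way preserves every staleness value and cannot increase any $s_t$. Our upper bounds therefore hold under its timing rule too.

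### B. Periodic Schedules

A schedule is *periodic* if $v_i$ is activated exactly at the times $\phi_i+kP_i$, $k=0,1,\dots$, and simultaneous activations form one round. The phases $\phi_i\ge h_i$ and periods $P_i\ge h_i$ are arbitrary real numbers. Then $\iota_i=1-h_i/P_i$. Common clocks, fixed tiers and execution without waiting are all periodic.

### C. Problem Formulation

For given training times, consider
$$\textbf{(P1)}:\quad\min\ \sup_{i,t}\tau_t^i\qquad\text{s.t.}\quad \iota_i\le\epsilon\ \text{ for all } i.$$
Let $\tau_{\rm all}(\kappa,\epsilon)$ be the largest value of P1 over all $N$ and all training times in $[1,\kappa]$. Define $\tau_{\rm per}(\kappa,\epsilon)$ in the same way, allowing only periodic schedules. Clearly $\tau_{\rm all}\le\tau_{\rm per}$.

## IV. Staleness Analysis

### A. Notation and Known Results

All implied constants are absolute, $f\ll f'$ means $f=O(f')$, and $p$ denotes a prime. Note that $g(x^c)\asymp g(x)$ when $c$ ranges over a compact subset of $(0,\infty)$.

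A nonempty finite set of positive reals is *narrow* if its maximum is less than twice its minimum. For a finite set $A$ of positive integers, $\mathbf d(A)$ is the density of $\bigcup_{a\in A}a\mathbb Z$, and $\sigma(A)=\sum_{a\in A}1/a$. We use four known results.

**(R1)** Mertens' estimates [18, Ch. 2]: $\sum_{p\le x}1/p=\log\log x+\text{const}+O(1/\log x)$ and $\prod_{p\le x}(1-1/p)\asymp1/\log x$.

**(R2)** The sieve bound [18, Ch. 3]: for $2\le z\le x$, there are $O(x/\log z)$ positive integers up to $x$ with no prime factor $p\le z$.

**(R3)** Rogers' theorem [17, Ch. V, §3]: for any integers $r_a$, the density of $\bigcup_{a\in A}(r_a+a\mathbb Z)$ is at least $\mathbf d(A)$.

**(R4)** Let $F_k(m)$ be the least size of a set of integers containing $k$-term progressions with $m$ distinct differences. Put $\gamma=\sup_k\liminf_m\log F_k(m)/\log m$. Katz and Tao [19] proved $\gamma\ge1/1.67513\ldots>0.596$; see [20, §§1–2] for this formulation. The arithmetic Kakeya conjecture asserts that $\gamma=1$.

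### B. Analysis of Staleness Bounds

We look for many multipliers $k$ such that the products $ak$, $a\in A$, are mostly distinct. Fix a large integer $M$ and put
$$\ell=\ell(M),\qquad \beta=\lceil\sqrt\ell\log\ell\rceil,\qquad z=M^{e^{-\beta}},$$
so that $\log z=e^{\ell-\beta}$. A prime $p\in(z,M]$ has *depth*
$$w(p)=\log\frac{\log M}{\log p}\in[0,\beta).$$
Let $\mathcal K$ be the set of squarefree $k\ge1$ whose prime factors lie in $(z,M]$ and which satisfy
$$w(k):=\sum_{p\mid k}w(p)\le\ell-3\beta .$$
Put $Z=\sigma(\mathcal K)$, and let $\nu(k)=1/(Zk)$ be the corresponding probability on $\mathcal K$. Every divisor of an element of $\mathcal K$ lies in $\mathcal K$, so
$$\nu\{k:\ u\mid k\}\le 1/u\qquad\text{for all }u\ge1. \tag{1}$$

#### 1) Total Weight of the Multipliers

**Lemma 1.** $Z\gg\ell^{-4}e^{2\sqrt\ell}$.

*Proof.* Let $j=\lceil\sqrt\ell\rceil$ and $S=\ell-3\beta-1$. Cut $[0,\beta)$ into half-open bins of width $1/j$. By (R1), the primes with depth in a given bin have reciprocal sum $1/j+O(1/\log z)$. This sum is at least $(1-1/j)/j$ even after any $j$ primes are deleted.

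A product of $j$ bins is a cube. Sum $1/(p_1\cdots p_j)$ over ordered tuples of distinct primes whose depths lie in that cube. The result is at least $(1-1/j)^j\ge1/4$ times the volume of the cube. If the cube meets
$$W=\Big\{x\in[0,\beta)^j:\ \sum x_i\le S\Big\},$$
then all these products lie in $\mathcal K$. Hence $j!\,Z\ge\operatorname{vol}(W)/4$.

Since $(1-\beta/S)^j\le e^{-j\beta/\ell}\le1/\ell$, we have
$$\operatorname{vol}(W)\ge\frac{S^j-j(S-\beta)^j}{j!}\ge\frac{S^j}{2\,j!}.$$
Finally, $j\log(S/\ell)=-3\log\ell+o(1)$, and Stirling's formula gives $\ell^j/(j!)^2\gg e^{2\sqrt\ell}/\sqrt\ell$. ∎

#### 2) A Key Lemma on Private Multipliers

For $a\in A$, call $k\in\mathcal K$ *shared* if $ak=a'k'$ for some $a'\in A\setminus\{a\}$ and $k'\in\mathcal K$. Otherwise call it *private* for $a$.

**Lemma 2.** Let $M$ be sufficiently large, and let $A$ be a narrow set of at most $M$ positive integers. Then for some $a\in A$, the private multipliers have $\nu$-measure at least $1/2$.

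The elements of $A$ may be arbitrarily large, so we cannot argue by counting their divisors. We instead run a random walk on $A$ and count the divisors that the walk has itself introduced.

*Proof.* Suppose not. Fix $b_0\in A$. For $b\in A$, write $b/b_0=U(b)/V(b)$ in lowest terms. Since $A$ is narrow, $V(b)<2U(b)$.

Let $r=\lceil20e^\beta\rceil$, so that $r^2\le z$. Draw $k_1,\dots,k_r$ independently from $\nu$. If $k_i$ is private for $b_{i-1}$, put $b_i=b_{i-1}$. Otherwise call step $i$ a *move*, and choose by a fixed rule $b_i\in A\setminus\{b_{i-1}\}$ and $k_i'\in\mathcal K$ with
$$b_{i-1}k_i=b_ik_i'.$$
We show that each of the following three events has probability $1-o(1)$, uniformly in $A$.

*(i) There are at least $r/4$ moves.* Given the past, each step is a move with probability greater than $1/2$. The number of moves therefore dominates a binomial variable with parameters $r$ and $1/2$.

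*(ii) $U(b_i)\le M^4$ for all $i$.* The ratio $b_i/b_0$ is the product of $k_j/k'_j$ over the moves $j\le i$. Thus $U(b_i)$ divides $k_1\cdots k_r$.

A fixed integer $U$ can divide this product only if all its prime factors exceed $z\ge r^2$. Such a $U$ has at most $U^{1/2}$ ordered factorizations into $r$ factors. By (1),
$$\Pr(U\text{ divides } k_1\cdots k_r)\le U^{-1/2}.$$
Summing over the at most $M$ values $U(b)>M^4$ shows that (ii) fails with probability at most $1/M$.

*(iii) No step is exceptional.* Write $U=U(b_{i-1})$ and $V=V(b_{i-1})$. Call step $i$ *exceptional* if $U\le M^4$ and one of the following holds:

- $\gcd(k_i,V)>1$;
- there are $u\mid k_i$ and $u'\mid U$ with $u>1$, $u'\in\mathcal K$ and $u'/2<u<2u'$.

Condition on the past and suppose $U\le M^4$. Then $V<2M^4$, so by (1) the first alternative has probability $O(\log M/z)$. The number of divisors $u'\in\mathcal K$ of $U$ is at most
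$$e^{\ell-3\beta}\sum_{u'\in\mathcal K,\ u'\mid U}e^{-w(u')}\le e^{\ell-3\beta}\prod_{p\mid U}\Big(1+\frac{\log p}{\log M}\Big)\le e^{\ell-3\beta+4}.$$
Every possible $u$ exceeds $z$ and has no prime factor up to $z$. For each $u'$, (1) and (R2) therefore bound the probability of a suitable $u$ by $O(1/\log z)=O(e^{\beta-\ell})$. So a given step is exceptional with probability $O(e^{-2\beta})$, and (iii) fails with probability $O(e^{-\beta})$.

Now fix an outcome satisfying (i)–(iii), and consider a move $i$. Write
$$b_i/b_{i-1}=k_i/k_i'=u/u'$$
in lowest terms. This ratio lies in $(1/2,2)$ and differs from 1, so $u>1$. Also $u\mid k_i$ and $u'\in\mathcal K$. The step is not exceptional, so $u'\nmid U$. As $u'$ is squarefree, some prime $p\mid u'$ does not divide $U$.

We have $b_i/b_0=Uu/(Vu')$, and both $p$ and $V$ are coprime to $Uu$. Hence $pV$ divides $V(b_i)$, and
$$V(b_i)>z\,V(b_{i-1}).$$
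By (i), $V(b_r)\ge z^{r/4}\ge M^5$. By (ii), $V(b_r)<2M^4$. This is a contradiction. ∎

#### 3) Rate of Rounds of a Periodic Schedule

**Theorem 1.** Let $M$ be sufficiently large. Let $P_1,\dots,P_m$, with $m\le M$, be distinct positive reals forming a narrow set, and let $\phi_1,\dots,\phi_m$ be any reals. Then the density $R$ of $\bigcup_i(\phi_i+P_i\mathbb Z)$, in points per unit length, satisfies
$$R\gg\frac{g(M)}{\ell(M)^4}\sum_{i=1}^m\frac1{P_i}.$$

*Proof.* Group the progressions according to the set $\phi_i+P_i\mathbb Q$. Progressions in different groups share at most one point, so the densities of the groups add. Within a group, an affine change of variable makes all periods and phases integers, and it scales both sides equally. By (R3), it suffices to prove
$$\mathbf d(A)\gg\ell^{-4}g(M)\,\sigma(A) \tag{2}$$
for narrow sets $A$ of at most $M$ integers.

Apply Lemma 2 to find an element $a$, and record the products $ak$ for its private multipliers. Delete $a$ and repeat with the remaining set. All recorded products are distinct, so the product set $A\mathcal K$ satisfies
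$$\sigma(A\mathcal K)\ge\tfrac12Z\,\sigma(A). \tag{3}$$

Let $\mathcal Q$ contain all primes up to $M$. For each pair $a,a'\in A$ whose exponents differ at some prime above $M$, add one such prime to $\mathcal Q$. Let $\mathcal R$ be the set of positive integers with no prime factor in $\mathcal Q$. At most $M^2$ primes were added, so by (R1) the density of $\mathcal R$ is at least
$$(1-M^{-2})^{M^2}\prod_{p\le M^2}(1-1/p)\gg\frac1{\log M}.$$

Suppose $aky=a'k'y'$ with $a,a'\in A$, $k,k'\in\mathcal K$ and $y,y'\in\mathcal R$. Then $a$ and $a'$ have equal exponents at every prime of $\mathcal Q$ above $M$. By the choice of $\mathcal Q$, they have equal exponents at all primes above $M$. It follows that $y=y'$ and $ak=a'k'$.

Thus the sets $n\mathcal R$, $n\in A\mathcal K$, are disjoint, and they consist of multiples of elements of $A$. Hence $\mathbf d(A)\gg\sigma(A\mathcal K)/\log M$. Now (3) and Lemma 1 give (2). ∎

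#### 4) Staleness Bounds

Both bounds use the following $M+1$ workers:
$$M=\Big\lfloor\frac1{8\epsilon}\Big\rfloor,\qquad h_i=1+\frac{i-1}{2M}\quad(i\le M),\qquad h_{M+1}=\kappa. \tag{4}$$
We call the first $M$ workers *fast* and the last one *slow*.

**Theorem 2.** For all $\kappa\ge2$ and all sufficiently small $\epsilon$,
$$\tau_{\rm per}(\kappa,\epsilon)\gg\frac{\kappa}{\epsilon}\cdot\frac{g(1/\epsilon)}{\ell(1/\epsilon)^4}.$$

*Proof.* A fast worker with $\iota_i\le2\epsilon$ has
$$h_i\le P_i\le\frac{h_i}{1-2\epsilon}<h_i+4\epsilon\le h_i+\frac1{2M}.$$
The periods of such workers are therefore distinct and lie in $[1,3/2)$. In a feasible schedule this applies to all fast workers. By Theorem 1, rounds occur at a rate $R\gg Mg(M)/\ell(M)^4$.

The slow worker is activated at rate at most $1/\kappa$. If its staleness never exceeds $\tau$, it appears in every $\tau+1$ consecutive rounds. Hence $\tau+1\ge\kappa R$. ∎

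**Theorem 3.** Let $k\ge2$, and suppose that $M=\lfloor1/(8\epsilon)\rfloor\ge9k$. Then
$$\tau_{\rm all}(\kappa,\epsilon)+1\ge\frac{\kappa\,F_k(\lceil M/2\rceil)}{700\,k^2}.$$

*Proof.* Take any feasible schedule for (4) with maximum staleness $\tau$, and put $s=s_T$ for a large $T$. The slow worker has at most $s/\kappa$ activations by round $T$, so $T\le2(\tau+1)s/\kappa$. Each fast worker is idle for at most $2\epsilon s$ during $[0,s]$.

Put $L=3k$. The interval $[0,s)$ contains at least $s/(2L)$ disjoint windows of length $L$. On average, a window contains at most $4L(\tau+1)/\kappa$ rounds, and at most $4LM\epsilon\le L/2$ total idle time of fast workers. By Markov's inequality, some window $I$ has at most $12L(\tau+1)/\kappa$ rounds and at most $3L/2$ such idle time. At least $M/2$ fast workers are then idle in $I$ for at most $3L/M\le1$ each.

Each of these workers has at least $k$ activations in $I$. Otherwise it would train there for at most $3k/2$ and be idle for more than 1. Let $x_0<\dots<x_{k-1}$ be consecutive activations of such a worker $v_i$ in $I$. Then
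$$0\le x_j-x_0-jh_i\le3L/M.$$
The integers $y_j=\lfloor2Mx_0\rfloor+j(2M+i-1)$ therefore satisfy $0\le2Mx_j-y_j<6L+1$.

Consequently, the set
$$\{y\in\mathbb Z:\ 0\le2Ms_t-y<6L+1\text{ for some }s_t\in I\}$$
contains $k$-term progressions with at least $M/2$ distinct differences. Its size is at most $12L(6L+1)(\tau+1)/\kappa\le700k^2(\tau+1)/\kappa$. ∎

### C. Discussions

**Corollary 1.** Consider a periodic schedule for (4) in which the *mean* idle fraction of the workers is at most $\epsilon$. Then the *time-averaged* staleness of the slow worker obeys the lower bound of Theorem 2.

*Proof.* At least $(M-1)/2$ fast workers have $\iota_i\le2\epsilon$, so the bound on $R$ persists. A gap of $n$ rounds between activations contributes $n(n-1)/2$ to the total staleness. The mean gap of the slow worker is at least $\kappa R$. By convexity, its time-averaged staleness is at least $(\kappa R-1)/2$. ∎

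**Corollary 2.** As $\epsilon\to0$, we have $\tau_{\rm all}(\kappa,\epsilon)\ge\kappa\,\epsilon^{-\gamma+o(1)}$, where $\gamma>0.596$ is defined in (R4).

This follows from Theorem 3 by fixing a large $k$. Corollary 1 shows that relaxing hard constraints to averages does not help periodic schedules. Corollary 2 shows that a guarantee of $O(\kappa\,\epsilon^{-1+c})$ with $c>0$, by any activation rule, would disprove the arithmetic Kakeya conjecture.

## V. Algorithm Description

### A. Algorithm Overview

ResAct is built in three steps. First, we find a small narrow set of integers whose multiples overlap almost as much as Theorem 1 allows. Second, we take rescaled copies of this set until every training time lies just below an available period. Third, we give the copies random phases, so that their crowded windows never accumulate.

### B. Resonant Set Construction

**Lemma 3.** For all sufficiently large $X$, there is a narrow set $A$ of integers in $[1,X]$ with
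$$\mathbf d(A)\ll\ell(X)^3g(X)\,\sigma(A).$$

*Proof.* Put
$$\ell=\ell(X),\qquad m=\lfloor\ell-\log\ell\rfloor-2,\qquad D=m-\lceil2\log\ell\rceil .$$
For $1\le j\le D$, let $\mathcal P_j$ be the set of primes with $m-j<\log\log p\le m-j+1$, and let $K_j=\lceil e^j\rceil$. All these primes exceed $e^{\ell^2}$. By (R1), the reciprocal sum of $\mathcal P_j$ is $1+O(\ell^{-2})$, and this remains true after any $K_j\le e^\ell$ primes are deleted. In particular, $|\mathcal P_j|>K_j$.

Let $\mathcal B$ be the set of products of exactly $K_j$ distinct primes from each $\mathcal P_j$. Every $b\in\mathcal B$ satisfies
$$\log b\le\sum_{j\le D}2e^je^{m-j+1}=2De^{m+1}\le\log X.$$
Thus the intervals $[2^y,2^{y+1})$ split $\mathcal B$ into $J\le2\log X$ narrow sets $A_1,\dots,A_J$. We show that one of them works.

Let $n$ be uniform modulo the product of all the primes used. Let $\Delta$ be the number of $b\in\mathcal B$ dividing $n$. At most $\min(\Delta,J)$ of the sets contain a divisor of $n$. With $\theta=\ell^{-1/2}$, we obtain
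$$\sum_{y\le J}\mathbf d(A_y)\le J^\theta\,\mathbb E\,\Delta^{1-\theta}=J^\theta\sum_{b\in\mathcal B}\frac1b\,\mathbb E\big[\Delta^{-\theta}\ \big|\ b\text{ divides }n\big]. \tag{5}$$

Condition on $b$ dividing $n$. Let $\xi_j$ count the primes of $\mathcal P_j$ that divide $n$ but not $b$. The $\xi_j$ are independent, and
$$\Delta=\prod_j\binom{K_j+\xi_j}{\xi_j}\ge\prod_j\frac{e^{j\xi_j}}{\xi_j!}.$$
With the product and sum below taken over $p\in\mathcal P_j$, $p\nmid b$, we have
$$\Pr(\xi_j=y)\le\prod_p\Big(1-\frac1p\Big)\cdot\frac1{y!}\Big(\sum_p\frac1{p-1}\Big)^y\le e^{-1+\eta}\frac{(1+\eta)^y}{y!}$$
for some $0<\eta\ll\ell^{-2}$.

Put $x_j=(1+\eta)e^{-\theta j}\le2$. Convexity in $\theta\in[0,1/2]$ gives $(y!)^\theta\le1+2\theta\sqrt{y!}$. Hence
$$\mathbb E\Big(\frac{e^{j\xi_j}}{\xi_j!}\Big)^{-\theta}\le e^{-1+\eta}\Big(e^{x_j}+2\theta\sum_{y\ge1}\frac{x_j^y}{\sqrt{y!}}\Big)\le\exp\big(-1+\eta+(1+O(\theta))x_j\big).$$
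Since $\sum_jx_j\le(1+\eta)/\theta$, each conditional expectation in (5) is $O(e^{-D+1/\theta})$.

Finally, $J^\theta\le2e^{\sqrt\ell}$ and $D\ge\ell-3\log\ell-4$. Therefore
$$\sum_y\mathbf d(A_y)\ll\ell^3e^{-\ell+2\sqrt\ell}\sum_y\sigma(A_y),$$
and some $A_y$ has the required property. ∎

### C. Timer Assignment Algorithm

Put $q=\lceil2/\epsilon\rceil$, $X=q^{1/3}$ and $\ell=\ell(X)$. Take $A$ from Lemma 3 and let $a_0=\min A$. Choose $G\asymp\ell^3g(X)$ such that $\mathbf d(A)\le G\sigma(A)$ and $G\ge1/\log X$. Define the *cells*
$$I_y=\Big[1+\frac yq,\ 1+\frac{y+1}q\Big),\qquad 1\le y\le q.$$
For each integer $n\in(3q,18q]$, define the *family* of periods
$$\mathcal F(n)=\Big\{\frac{9q\,a}{n\,a_0}:\ a\in A\Big\}.$$
A *timer* with period $P$ and phase $\phi$ fires at the times $\phi+P\mathbb Z$.

**Algorithm 1: ResAct**

1. Draw $B=\lceil15q\ell/|A|\rceil$ independent uniform integers $n_1,\dots,n_B\in(3q,18q]$. Repeat until at most $q/\log X$ cells contain no period of any $\mathcal F(n_b)$.
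2. Put $\Pi=9q\operatorname{lcm}(A)/a_0$. For each $b$, give all periods of $\mathcal F(n_b)$ one common phase, drawn independently and uniformly from $[0,\Pi)$. Repeat until every window $[x,x+1)$, $x\in\mathbb Z$, contains at most $4GB|A|$ distinct firing times.
3. For each missed cell, add one timer with phase 0 and a period in that cell.
4. Worker $v_i$ writes $h_i=2^jh$, with $j\ge0$ an integer and $h\in[1+\frac{y-1}q,1+\frac yq)$ for some $1\le y\le q$. It picks a timer with period $P\in I_y$ and phase $\phi$. It is activated at the points of $\phi+2^jP\mathbb Z$ that lie in $[\kappa,\infty)$.

The table built in Steps 1–3 depends only on $\epsilon$.

**Theorem 4.** For sufficiently small $\epsilon$, Algorithm 1 terminates almost surely. For any number of workers with training times in $[1,\kappa]$, it gives a periodic schedule with all $\iota_i\le\epsilon$ and
$$\sup_{i,t}\tau_t^i\ll\frac\kappa\epsilon\,g(1/\epsilon)\,\ell(1/\epsilon)^4 .$$

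*Proof.* *Covering the cells.* Fix a cell $[x,x+1/q)$ and $a\in A$, and put $\alpha=a/a_0\in[1,2)$. The period $9q\alpha/n$ lies in the cell exactly when
$$n\in\Big(\frac{9q\alpha}{x+1/q},\ \frac{9q\alpha}{x}\Big].$$
Since $1\le x<x+1/q\le3$, this interval has length at least 1 and lies in $(3q,18q]$. So it contains an admissible integer.

Two periods of one family differ by at least $1/(2X)>1/q$. Different $a$ therefore give different $n$, and each cell is hit by at least $|A|$ of the $15q$ families. A cell is missed with probability at most
$$\Big(1-\frac{|A|}{15q}\Big)^B\le e^{-\ell}=\frac1{\log X}.$$
The expected number of missed cells is at most $q/\log X$, so each trial of Step 1 succeeds with positive probability.

*Controlling every window.* All periods in the families are at least $1/2$. The number of distinct firing times of one family in a given unit window therefore lies in $[0,2|A|]$. Its mean is the density of those times, which is at most
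$$G\sum_{P\in\mathcal F(n_b)}\frac1P\le2G|A|.$$
By Hoeffding's inequality [21], the sum of these $B$ independent counts exceeds $4GB|A|$ with probability at most $\exp(-2G^2B)$.

The integer $\Pi$ is an integer multiple of every period in every family. Hence only $\Pi$ windows need to be checked. We have $\log\Pi\le\log(9qX^X)\ll q^{1/3}\log q$, whereas $G^2B\ge q^{2/3}/\log^2q$. By a union bound, each trial of Step 2 succeeds with probability $1-o(1)$.

Each timer added in Step 3 fires at most once per unit window. Since $B|A|\le16q\ell$, the number of firing times in any window $[x,x+1)$, $x\in\mathbb Z$, is at most
$$64\,G\ell q+q/\log X\le65\,G\ell q .$$

*Idle time and staleness.* In Step 4 we have $h<P<h+2/q\le h+\epsilon$. Thus $P_i=2^jP\ge h_i$ and $\iota_i=1-h/P\le\epsilon$. Every activation takes place at a firing time of the table.

Since $P_i\le2\kappa$, any run of consecutive rounds that omits $v_i$ lies in an interval of length at most $2\kappa$. Such an interval meets at most $2\kappa+2\le3\kappa$ unit windows. Therefore $\tau_t^i\le195\,\kappa G\ell q$, which is the stated bound. ∎

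### D. Discussions

Theorems 2 and 4 combine to give the main result.

**Corollary 3.** Uniformly in $\kappa\ge2$, as $\epsilon\to0$,
$$\tau_{\rm per}(\kappa,\epsilon)=\frac{\kappa}{\epsilon}\cdot\frac{\exp\big(2\sqrt{\log\log(1/\epsilon)}\big)}{\log(1/\epsilon)}\cdot\big(\log\log(1/\epsilon)\big)^{O(1)},$$
where the bounded exponent may have either sign. In particular, $\tau_{\rm all}(\kappa,\epsilon)=o(\kappa/\epsilon)$.

The gain does not require exact training times or instantaneous links.

**Corollary 4.** Suppose that each training of $v_i$ takes between $h_i-\epsilon$ and $h_i$, and that each model transmission takes at most $\epsilon$. Under DySTop's round durations, there are active sets that meet the staleness bound of Theorem 4 and keep every worker training for a long-run fraction at least $1-4\epsilon$ of the time.

*Proof.* Apply Theorem 4 to the training times $h_i+2\epsilon$. Round all activation times up to multiples of $\epsilon$, and merge rounds that now coincide. Merging cannot increase the maximum staleness. Planned rounds are now at least $\epsilon$ apart. Each planned activation of $v_i$ comes at least $h_i+\epsilon$ after the previous one, or after time 0 for the first.

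In DySTop, a round ends at most $\epsilon$ after the previous round has ended and all its active workers have finished. By induction, no round ends later than planned. The training fraction of $v_i$ is thus at least
$$(1-\epsilon)\frac{h_i-\epsilon}{h_i+2\epsilon}\ge1-4\epsilon. \qquad ∎$$

## VI. Conclusion

We have studied how much idle time a staleness bound forces in DySTop's round model. The natural trade-off $\kappa/\epsilon$ is not optimal. Resonant periods improve it by the factor $\log(1/\epsilon)\,e^{-2\sqrt{\log\log(1/\epsilon)}}$, up to powers of $\log\log(1/\epsilon)$, and no periodic schedule does better. This factor grows very slowly, so the result describes a fundamental limit, and we claim no speedup at practical values of $\epsilon$. Whether non-periodic schedules gain more remains open, although a polynomial gain would contradict the arithmetic Kakeya conjecture.
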